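# The prior knowledge needed for efficient tests of a normal mean when the dimension is large

Claude

*Autonomous unpublished manuscript*

*Abstract:* We test whether the mean of a $p$-variate normal distribution is zero, using $n$ observations with $p/n\to c\in(0,1)$. Efficiency is measured against the known-covariance $\chi^2$-test, at local alternatives of a fixed size and in the least favourable direction. The test may be selected by a finite message about the true covariance matrix. We ask how long this message must be to guarantee efficiency $\eta$ at every covariance matrix. For $\eta<\sqrt{1-c}$, Hotelling's test needs no message. We prove that for each fixed $\eta\in(\sqrt{1-c},1)$, order $p^2$ bits are necessary and sufficient. As $n\to\infty$ and then $\eta\to1$, the least number of bits per free entry of the covariance matrix is $\log_2\{\kappa_c/(1-\eta)\}+o(1)$, with an explicit constant $\kappa_c$. The lower bounds apply to all tests, even if the eigenvalues are confined to a sufficiently wide fixed interval. When power is averaged over directions, the number of bits needed as $\eta\to1$ is halved to leading order.

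## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent $N_p(\mu,\Sigma)$ vectors, where $\Sigma$ is positive definite and unknown, and consider the problem
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0.\tag{1.1}$$
Throughout, $p/n\to c\in(0,1)$. We fix a level $\alpha\in(0,1)$ and a number $h>0$, and study the local alternatives
$$\mu=n^{-1/2}p^{1/4}\delta,\qquad \delta^\top\Sigma^{-1}\delta=\sqrt2\,h.\tag{1.2}$$
If $\Sigma$ is known, the $\chi^2$-test based on $n\bar X^\top\Sigma^{-1}\bar X$ has limiting power $\Phi(h-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Hotelling's $T^2$-test replaces $\Sigma$ by the sample covariance matrix $S$. Its noncentral $F$ distribution gives the limiting power $\Phi(h\sqrt{1-c}-z_\alpha)$ for all $\Sigma$ and $\delta$ (Bai and Saranadasa [2]).

Many substitutes for $S$ have been proposed to recover this loss. Srivastava and Du [17] kept its diagonal, Feng et al. [5] kept diagonal blocks, and Chen et al. [3] added a ridge. Li et al. [13] optimized the ridge parameter, and Robinson and Latimer [16] optimized over nonlinear shrinkage rules. Tsai and Tsai [19] inserted the estimator of Ledoit and Wolf [12] and named the result the decomposite $T^2$-test. They call a test optimal when it has the known-covariance power, and argue that their test is optimal at $\Sigma=I$ but not in general. They leave open how to reach optimality without structural assumptions, and close by doubting that $\Sigma$ can be recovered without prior knowledge.

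We determine how much prior knowledge is required. Call a test $\varphi$ **$\eta$-efficient at $\Sigma$** if
$$E_{0,\Sigma}\varphi\le\alpha\quad\text{and}\quad E_{\mu,\Sigma}\varphi\ge\Phi(\eta h-z_\alpha)\ \text{ for every $\mu$ in (1.2)}.\tag{1.3}$$
Thus $\eta$ is a ratio of shifts, like the relative efficiency in Section 4 of [19]. Let $N_n(\eta)$ be the least number of tests such that, at every $\Sigma$, one of them is $\eta$-efficient. Then $\log_2N_n(\eta)$ is the length of the shortest message, computed deterministically from $\Sigma$, that guarantees efficiency $\eta$. Let $\mathcal S_K$ be the set of symmetric matrices with eigenvalues in $[1/K,K]$, and define $N_n(\eta,K)$ in the same way with $\Sigma$ restricted to $\mathcal S_K$.

Theorem 1 shows that $N_n(\eta)$ jumps from $1$ to $e^{\Theta(p^2)}$ as $\eta$ crosses $\sqrt{1-c}$. Theorem 2 shows that, with $d=p(p+1)/2$, as $n\to\infty$ and then $\eta\to1$,
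$$N_n(\eta)^{1/d}\sim\frac{\kappa_c}{1-\eta},\qquad \kappa_c=\sqrt c\;e^{1-1/(2c)}\,(1-c)^{-(1-c)^2/(2c^2)}.\tag{1.4}$$

The closest earlier bounds concern a single test. Giri, Kiefer and Stein [9] proved that Hotelling's test is minimax for $p=2$, $n=3$, and Giri and Kiefer [8] proved local minimaxity for fixed $p$ and $n$. We use their triangular group and the least favourable weights of [8]. The optimality results in [13] and [16] hold within classes of shrinkage tests. Wang [21] found the maximin power of tests based on one nonnegative quadratic form, for spiked covariance and $n=o(p)$. In our notation, even an exact minimax theorem would give only $N_n(\eta)\ge2$.

Our lower bounds say that the set on which a test is unusually efficient is small. In this respect they follow Le Cam [11] on superefficiency, and Kock and Preinerstorfer [10] on sets of alternatives under known covariance. Our construction adapts the binning idea of Wyner and Ziv [22], whose high-resolution theory is developed in Zamir and Berger [23]. We know of no earlier bound on the growth of $N_n(\eta)$.

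Section 2 collects notation and constructs a prior. Section 3 contains the two main theorems. Section 4 applies them to existing tests and treats averaged power, and Section 5 concludes.

## 2. The triangular decomposition

Write $\|\cdot\|$ for the Euclidean or operator norm. For symmetric $p\times p$ matrices put
$$\tau(A)=p^{-1}\operatorname{tr}A,\quad\langle A,B\rangle=\tau(AB),\quad|A|^2=\langle A,A\rangle,\quad q(A,B)=\langle A,B\rangle-\tfrac pn\tau(A)\tau(B),$$
and $q(A)=q(A,A)$. The form $q$ is an inner product, since $q(A)\ge(1-p/n)|A|^2$. Also,
$$q(A,B)=\langle A',B\rangle,\quad\text{where } A'=A-\tfrac pn\tau(A)I\text{ satisfies }|A'|^2\le q(A).\tag{2.1}$$
Constants $C$ depend only on $c$ and on any displayed subscripts. Asymptotic statements are uniform over tests, and over matrices obeying the stated bounds.

Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal. Write vol for Lebesgue measure on the $d$ free entries of a symmetric matrix. The right Haar measure on $\mathcal G$ and the congruence-invariant measure on positive definite matrices are
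$$\rho(dt)=\prod_i t_{ii}^{-(p-i+1)}dt,\qquad \nu(dB)=(\det B)^{-(p+1)/2}\operatorname{vol}(dB).$$
The map $t\mapsto t^\top t$ carries $2^p\rho$ to $\nu$. The map $t\mapsto tt^\top$ has Jacobian $2^p\prod_it_{ii}^{p-i+1}$.

Write $\Sigma=gg^\top$ and $n^{-1}\sum_iX_iX_i^\top=ww^\top$ with $g,w\in\mathcal G$, and put $u=\sqrt n\,w^{-1}\bar X$. The pair $(w,u)$ is sufficient, so we may take every test to be a function of it. Under $H_0$, the vector $u$ is independent of $w$. It is distributed as the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Moreover $w=gt$, where $t$ is a Bartlett factor: its entries are independent, with $nt_{ii}^2\sim\chi^2_{n-i+1}$ and $\sqrt n\,t_{ij}\sim N(0,1)$ for $i>j$ (Muirhead [15]). Put
$$K_0=2/(1-\sqrt c),\qquad\mathcal T=\{t\in\mathcal G:\|t\|,\|t^{-1}\|\le K_0\}.$$
The usual bounds on extreme singular values [4] give $P(t\in\mathcal T)\to1$.

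For $W=ww^\top$ and symmetric $A$ we have $E(WAW)=(1+n^{-1})\Sigma A\Sigma+n^{-1}\operatorname{tr}(A\Sigma)\Sigma$ under $H_0$. Together with the Gaussian Poincaré inequality, this gives
$$q(w^\top Aw,\,w^\top Bw)=\tau(A\Sigma B\Sigma)+o_P(1)\tag{2.2}$$
for nonrandom symmetric $A,B,\Sigma$ of bounded operator norm.

We need the typical values of two densities. Let
$$J(c)=-\int_0^1(1-s)\log(1-cs)\,ds=\frac34-\frac1{2c}-\frac{(1-c)^2}{2c^2}\log(1-c),\qquad J(1)=\frac14,$$
and put
$$s_n=\sqrt{2\pi e/n}\;e^{J(c)},\qquad\omega_p=\sqrt{2\pi e/p}\;e^{-J(1)},\qquad\text{so that }s_n/\omega_p\to\kappa_c.$$
By the law of large numbers, the $d$th root of the Lebesgue density of $t$, evaluated at $t$, is $(1+o_P(1))\sqrt{n/(2\pi e)}$. Likewise $d^{-1}\sum_i(p-i+1)\log t_{ii}\to-J(c)$ in probability. Hence the density $f$ of $t$ with respect to $\rho$ satisfies
$$f(t)\propto e^{-n\operatorname{tr}(t^\top t)/2}\prod_it_{ii}^{\,n+p-2i+1},\qquad f(t)^{1/d}=(1+o_P(1))/s_n.\tag{2.3}$$
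Next fix $\gamma\in(0,1)$, let $m=\lceil p/\gamma\rceil$, and let $mY$ be Wishart with $m$ degrees of freedom and scale $I$. The same calculation, with the Jacobian above, shows that the Lebesgue density $f_\gamma$ of $Y$ satisfies
$$f_\gamma(Y)^{1/d}=(1+o_P(1))\sqrt{m/(2\pi e)}\;e^{J(\gamma)}.\tag{2.4}$$

The first lemma is a quantitative form of the Hunt–Stein device that keeps the eigenvalues bounded.

**Lemma 1.** *For each $\theta>0$ there is a $K$ with the following property. For large $n$ there is a probability $\pi$ on $\{g\in\mathcal G:gg^\top\in\mathcal S_K\}$ such that, if $g\sim\pi$ is independent of $t$, every Borel set $\mathcal A\subset\mathcal G\times\mathcal T$ satisfies*
$$P\{(gt,t)\in\mathcal A\}\le e^{\theta d}\sup_wP\{(w,t)\in\mathcal A\}.$$

*Proof.* It suffices to find a compact $F\subset\mathcal G$, on which $\|g\|$ and $\|g^{-1}\|$ are bounded independently of $n$, with $0<\rho(F\mathcal T)\le e^{\theta d}\rho(F)$. Indeed, take $\pi=\rho|_F/\rho(F)$ and substitute $w=gt$ for fixed $t$. By right invariance, the probability in question is at most $\rho(F)^{-1}\int_{F\mathcal T}P\{(w,t)\in\mathcal A\}\rho(dw)$.

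Split the coordinates into $k$ consecutive blocks of size at most $\lceil p/k\rceil$. Write $g=v\Lambda$, where $\Lambda$ is the block diagonal part of $g$ and $v$ has identity diagonal blocks. In these coordinates $\rho=dv\otimes\rho_0$, where $\rho_0$ is the product of the right Haar measures of the blocks. Let $\mathcal L_L$ be the set of $\Lambda$ with $\|\Lambda^{\pm1}\|\le L$. For $R\ge1$ set
$$F=\{v\Lambda:\ \Lambda\in\mathcal L_{K_0},\ \|v_{ij}\|\le R^{i-j}\text{ for all blocks }i>j\}.$$
If $t=v'\Lambda'\in\mathcal T$, then $\Lambda'\in\mathcal L_{K_0}$ and $\|v'\|\le K_0^2$. For $g\in F$ we have $gt=(vv'')(\Lambda\Lambda')$, where $v''=\Lambda v'\Lambda^{-1}$ has norm at most $K_0^4$. Therefore
$$\|(vv'')_{ij}\|\le\|v_{ij}\|+K_0^4\sum_{j<l\le i}\|v_{il}\|\le R^{i-j}(1+kK_0^4/R),$$
and so
$$\rho(F\mathcal T)/\rho(F)\le(1+kK_0^4/R)^d\,\rho_0(\mathcal L_{K_0^2})/\rho_0(\mathcal L_{K_0}).$$
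The block diagonal triangular matrices form a space of dimension $d_0\le4d/k$. In this space, $\mathcal L_{K_0^2}$ lies in an operator-norm ball of radius $K_0^2$, and $\mathcal L_{K_0}$ contains the ball of radius $1/2$ about $I$. On both sets the density of $\rho_0$ lies between $K_0^{-2d_0}$ and $K_0^{2d_0}$. The last ratio is thus at most $e^{Cd/k}$. Choose first $k$ and then $R$ large. Finally, $(v-I)^k=0$, so $\|v\|$ and $\|v^{-1}\|$ are bounded in terms of $k$ and $R$. ∎

We also use three standard inequalities (see [20]).

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by $y$ with probability at most $e^{-y^2/(2L^2)}$.
- A function on $SO(p)$ that is $L$-Lipschitz in the Frobenius norm differs from its Haar mean by more than $y$ with probability at most $2e^{-py^2/(CL^2)}$.
- (Sudakov.) If $N$ centred jointly Gaussian variables have pairwise $L^2$ distances at least $r$, their expected maximum is at least $r\sqrt{\log N}/C$.

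## 3. Main results

### 3.1 The quadratic forms behind an arbitrary test

A general test need not be based on a quadratic form. We show that its local power is nevertheless accounted for by a bounded number of such forms, chosen without knowledge of $\Sigma$. Let $\mathcal D_K=\{D:0\le D\le KI,\ \tau(D)=1\}$.

**Lemma 2.** *Fix $0<\eta'<\eta$ and $K\ge1$. There are $M<\infty$ and $\beta_0>0$ such that the following holds for large $n$. Every test $\varphi$ has measurable symmetric-matrix-valued maps $A_1(w),\dots,A_M(w)$, with $q(A_j(w))\le1$, for which*
$$P\Big\{t\in\mathcal T,\ \max_jq\big(A_j(gt),\,t^\top Dt\big)>\eta'\Big\}\ge\beta_0\tag{3.1}$$
*whenever $\varphi$ is $\eta$-efficient at $gg^\top$ and $D\in\mathcal D_K$.*

*Proof. Step 1: the likelihood ratio.* All expectations are under $H_0$. For symmetric $B$ put
$$Q_B=(u^\top Bu-\operatorname{tr}B)/\sqrt{2p},\qquad\ell_B=\exp\{hQ_B-h^2q(B)/2\}.$$
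Represent $u$ by the first $p$ coordinates of $\sqrt n\,\zeta/\|\zeta\|$, with $\zeta\sim N_n(0,I)$. Then
$$Q_B=\frac n{\|\zeta\|^2}\,\frac{\zeta^\top\tilde B\zeta}{\sqrt{2p}},\qquad\tilde B=\operatorname{diag}(B,0)-\frac{\operatorname{tr}B}nI_n,$$
where $\operatorname{tr}\tilde B=0$ and $\operatorname{tr}\tilde B^2=p\,q(B)$. So for finitely many $B$ of bounded operator norm, the $Q_B$ are jointly asymptotically normal with covariance form $q$. Also, $Q_B$ is the conditional mean of $\zeta^\top\tilde B\zeta/\sqrt{2p}$ given $\zeta/\|\zeta\|$. By Jensen's inequality, $\ell_B$ is bounded in $L^2$ for such $B$.

In terms of $\xi=\sqrt n\,g^{-1}\mu$, condition (1.2) reads $\|\xi\|^2=h\sqrt{2p}$. Draw $\xi$ from $N(0,\epsilon_pD)$, where $\epsilon_p=h\sqrt{2/p}$. Then $\|\xi\|^2=h\sqrt{2p}+O_P(1)$. Rescaling $\xi$ to satisfy (1.2) moves it by $O_P(p^{-1/4})$, which changes the average power by $o(1)$.

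The likelihood ratio $L$ of this Gaussian mixture is that of $N(0,I+\epsilon_pD)$ to $N(0,I)$, evaluated at $tu$. It is bounded in $L^2$, and with $B=t^\top Dt$,
$$\log L=h(u^\top Bu-p)/\sqrt{2p}-h^2|D|^2/2+o_P(1).$$
Here $\operatorname{tr}B=p+O_P(1)$, and $q(B)=|D|^2+o_P(1)$ by (2.2). Thus $L-\ell_B1_{\mathcal T}(t)\to0$ in $L^1$. Efficiency at $gg^\top$ therefore implies
$$E\{1_{\mathcal T}(t)\,\varphi(gt,u)\,\ell_B\}\ge\Phi(\eta h-z_\alpha)-o(1).\tag{3.2}$$

*Step 2: a subspace of bounded dimension.* Put $K'=KK_0^2$ and fix $\epsilon>0$. Let $k$ be an integer exceeding $e^{h^2K'^2}/\epsilon^2$, and let $P_V$ denote $q$-orthogonal projection onto $V$. We claim that, for large $n$, every measurable $\psi:\mathbb R^p\to[0,1]$ has a subspace $V$ of dimension less than $k$ such that
$$E\{\psi(u)\ell_B\}\le\Phi\big(\Phi^{-1}(E\psi)+h\,q(P_VB)^{1/2}\big)+\epsilon\qquad\text{for all }\|B\|\le K'.\tag{3.3}$$
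We use a stopping argument of the kind familiar from weak regularity lemmas [6]. Begin with $V_0=\{0\}$. If (3.3) fails for $V_{j-1}$, let $B_j$ be the first violating matrix in a fixed countable dense subset of the ball, and put $V_j=V_{j-1}+\mathbb RB_j$.

Suppose that $k$ steps are possible for infinitely many $n$. Along a subsequence, the Gram matrix $(q(B_i,B_j))$ converges, and $(\psi(u),Q_{B_1},\dots,Q_{B_k})$ converges in law to some $(\Psi,G_1,\dots,G_k)$. The $G_j$ are centred and jointly Gaussian, with the limiting Gram matrix as covariance. Put
$$L_j=e^{hG_j-h^2\operatorname{Var}(G_j)/2},\qquad\sigma_j^2=\operatorname{Var}E(G_j\mid G_1,\dots,G_{j-1}).$$
The formula $q(P_VB)=\sup_{A\in V}\{2q(A,B)-q(A)\}$ shows that $\liminf q(P_{V_{j-1}}B_j)\ge\sigma_j^2$. By uniform integrability and then the Neyman–Pearson lemma,
$$E(\Psi L_j)\ge\Phi\big(\Phi^{-1}(E\Psi)+h\sigma_j\big)+\epsilon\ge E\{\Psi\,E(L_j\mid G_1,\dots,G_{j-1})\}+\epsilon.$$
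The variables $L_j-E(L_j\mid G_1,\dots,G_{j-1})$ are orthogonal, with second moments at most $e^{h^2K'^2}$. Summing over $j$ gives $k\epsilon\le(ke^{h^2K'^2})^{1/2}$. This contradiction proves the claim.

*Step 3: integration over $w$.* Choose $\eta''\in(\eta',\eta)$, and let $3\epsilon=\Phi(\eta h-z_\alpha)-\Phi(\eta''h-z_\alpha)$. Step 2, applied to $\psi=\varphi(w,\cdot)$, gives a subspace $V(w)$ that is measurable in $w$. The map $y\mapsto\Phi(\Phi^{-1}(y)+\eta''h)$ is increasing and concave, and $\varphi$ has level $\alpha$ at $gg^\top$. Hence the left side of (3.2) is at most
$$\Phi(\eta''h-z_\alpha)+\epsilon+P\{t\in\mathcal T,\ q(P_{V(gt)}B)>\eta''^2\}.$$
For large $n$ the last probability is therefore at least $\beta_0=\epsilon$. Let the $A_j(w)$ form a $(1-\eta'/\eta'')$-net of the $q$-unit sphere of $V(w)$, padded with zeros to a fixed size $M$. Then (3.1) follows. ∎

### 3.2 The threshold at the efficiency of Hotelling's test

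For a test $\varphi$, let $\mathcal E$ be the set of $g\in\mathcal G$ such that $\varphi$ is $\eta$-efficient at $gg^\top$. This set is closed, because power functions are continuous.

**Theorem 1.** *Let $p/n\to c\in(0,1)$, and fix $\eta\in(0,1)$.*

*(i) If $\eta<\sqrt{1-c}$, then $N_n(\eta)=1$ for large $n$.*

*(ii) If $\eta>\sqrt{1-c}$, there are positive constants $a_1,a_2,K$ such that, for large $n$,*
$$e^{a_1p^2}\le N_n(\eta,K)\le N_n(\eta)\le e^{a_2p^2}.$$
*Moreover, there is a probability on $\mathcal S_K$ under which the set where any given test is $\eta$-efficient has mass at most $e^{-a_1p^2}$.*

*Proof.* Hotelling's test gives (i). The upper bound in (ii) follows from Lemma 5 below, since $N_n$ is nondecreasing in $\eta$.

For the lower bound, fix $\eta'\in(\sqrt{1-c},\eta)$. Take the diagonal matrix $D$ with the weights of Giri and Kiefer [8],
$$D_{jj}=\frac{n(n-p)}{(n-j)(n-j+1)}.$$
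For large $n$ it lies in $\mathcal D_{2/(1-c)}$. The identity $(n-j+1)D_{jj}+\sum_{i>j}D_{ii}=n$ gives $E(t^\top Dt)=I$. So for nonrandom $A$ with $q(A)\le1$, the function $\psi(t)=q(A,t^\top Dt)$ has mean
$$q(A,I)\le q(I)^{1/2}=\sqrt{1-p/n}.$$
By (2.1), the gradient of $\psi$ has Frobenius norm at most $C\|t\|/\sqrt p$. The matrix $t$ is an $n^{-1/2}$-Lipschitz image of a standard Gaussian vector, so the Poincaré inequality gives $\operatorname{Var}\psi\to0$.

Extend $\psi$ from the convex set $\{\|t\|\le K_0\}$ to a globally $C/\sqrt p$-Lipschitz function. The extension has median $E\psi+o(1)$. Gaussian concentration now gives
$$P\{t\in\mathcal T,\ q(A,t^\top Dt)>\eta'\}\le e^{-3\theta d}$$
for some $\theta=\theta(c,\eta')>0$ and all large $n$.

Take $\pi$ and $K$ from Lemma 1 with this $\theta$. Integrating (3.1) over $\mathcal E$ gives
$$\beta_0\,\pi(\mathcal E)\le e^{\theta d}Me^{-3\theta d}.$$
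Thus $\pi(\mathcal E)\le e^{-\theta d}$ for large $n$, and at least $e^{\theta d}$ such sets are needed to cover the support of $\pi$. ∎

### 3.3 The volume of a cell

For $0<x<1/2$, call a compact set $\mathcal C$ of positive definite matrices an **$x$-cell** if a single test is $(1-x)$-efficient at $\Omega^{-1}$ for all $\Omega\in\mathcal C$. A linear change of the data shows that congruences $\Omega\mapsto R^\top\Omega R$ map $x$-cells to $x$-cells. They also preserve $\nu$.

Cells must be thin, because the direction of the mean can be aligned with the position of $\Omega$ within its cell. The next lemma makes this precise.

**Lemma 3.** *Fix $K\ge1$, $x\in(0,1/2)$ and $r\in(0,1]$. Let $\mathcal C\subset\mathcal S_K$ be an $x$-cell on which $|\Omega-I|\le r$. Let $H$ be a random symmetric matrix whose law is invariant under orthogonal conjugation, with $\tau(H)=0$ and $-I\le H\le KI$. Then, for large $n$,*
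$$E\max_{\Omega\in\mathcal C}\langle H,\Omega-I\rangle\le x+C_Kr^2.$$

*Proof.* Let $\Omega=\Omega(H)$ be a measurable maximizer. Put
$$\Delta=\Omega-I,\qquad\Sigma=\Omega^{-1}=gg^\top,\qquad\sigma=\tau\{(I+H)\Sigma\}\ge1/K.$$
Let $w=gt$, with $t$ independent of $H$. The matrix $D=g^\top(I+H)g/\sigma$ lies in $\mathcal D_{2K^3}$, and
$$t^\top Dt=(B_0+B_1)/\sigma,\qquad B_0=w^\top w,\quad B_1=w^\top Hw.$$
Apply Lemma 2 with $\eta=1-x$ and $\eta'=\sqrt{1-2x}$. Let $P_j$ be the $q$-orthogonal projection onto the span of $B_0$ and $A_j(w)$. For every value of $H$, with conditional probability at least $\beta_0$,
$$(1-2x)\sigma^2\le\max_jq\big(P_j(B_0+B_1)\big)=q(B_0)+2q(B_0,B_1)+\max_jq(P_jB_1).\tag{3.4}$$

We first bound the last term. Let $P'$ be the law under which $w$ is a Bartlett factor independent of $H$. Fix $w$ with $\|w\|\le\sqrt KK_0$, and fix $A$ with $q(A)=1$. By (2.1), the function $O\mapsto q(A,w^\top OHO^\top w)$ is $C_K/\sqrt p$-Lipschitz on $SO(p)$. Its mean is zero because $\tau(H)=0$. Apply concentration to an orthonormal basis of the range of each $P_j$, which depends only on $w$. This gives
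$$P'\big\{\|w\|\le\sqrt KK_0,\ \max_jq(P_jB_1)>2y^2\big\}\le4Me^{-p^2y^2/C_K}.$$
The log-likelihood ratio of the actual law of $(H,w)$ to $P'$ is $\frac n2\{\log\det\Omega-\operatorname{tr}(\Delta ww^\top)\}$. Under the actual law and given $H$, its variance is $O(p^2)$ and its mean is
$$\tfrac n2\operatorname{tr}(\Sigma-I-\log\Sigma)\le C_Kr^2p^2.$$
So it is at most $2C_Kr^2p^2$ with probability tending to one. Take $y$ to be a sufficiently large multiple of $r$ and change measure. Under the actual law we obtain
$$P\{\max_jq(P_jB_1)\le C_Kr^2\}\to1.\tag{3.5}$$

Next, (2.2) gives $q(B_0)+2q(B_0,B_1)=\tau\{(I+2H)\Sigma^2\}+o_P(1)$. We have
$$\Sigma=I-\Delta+\Delta^2\Sigma,\qquad\Sigma^2=I-2\Delta+\Delta^2(3I+2\Delta)\Sigma^2.$$
With error constants depending only on $K$, it follows that
$$\sigma=1-\tau(\Delta)-\langle H,\Delta\rangle+O(r^2),$$
$$\tau\{(I+2H)\Sigma^2\}=1-2\tau(\Delta)-4\langle H,\Delta\rangle+O(r^2)=\sigma^2(1-2\langle H,\Delta\rangle)+O(r^2).$$
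By this and (3.5), outside an event of probability $o(1)$, inequality (3.4) implies $\langle H,\Delta\rangle\le x+C_Kr^2$. The latter inequality involves only $H$, so it fails with probability at most $o(1)/\beta_0$. Since $\langle H,\Delta\rangle$ is bounded, the lemma follows. ∎

**Lemma 4.** *For each $\theta>0$ there is an $x_0>0$ such that, for fixed $x\in(0,x_0)$ and large $n$, every $x$-cell $\mathcal C\subset\mathcal S_{K_0^2}$ contained in a ball $\{B:q(B-A)\le5x\}$ satisfies*
$$\nu(\mathcal C)\le(e^\theta x\,\omega_p)^d.$$

*Proof. Step 1: division into smaller cells.* Apply a congruence that takes one point of $\mathcal C$ to $I$. Then $\mathcal C\subset\mathcal S_{K_0^4}$, and $|\Omega-I|\le C\sqrt x$ on $\mathcal C$.

Let $G$ be the Gaussian symmetric matrix with $\langle G,B\rangle\sim N(0,|B|^2/d)$, so that $\|G\|\to2$ in probability. Let $H=(G-\tau(G)I)/3$ if this matrix has norm at most one, and $H=0$ otherwise. Then $E|G-3H|\to0$, and Lemma 3 gives
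$$E\max_{\Omega\in\mathcal C}\langle G,\Omega-I\rangle\le Cx.$$
By Sudakov's inequality, a maximal subset of $\mathcal C$ that is $x^{3/4}$-separated in $|\cdot|$ has at most $e^{C\sqrt x\,d}$ points. Intersect $\mathcal C$ with the balls of radius $x^{3/4}$ about these points, and move each centre to $I$ by a congruence. Each resulting cell $\mathcal C'$ lies in $\mathcal S_{K_0^8}$ and has $|\Omega-I|\le Cx^{3/4}$. In particular,
$$\nu(\mathcal C')\le e^{Cx^{3/4}d}\operatorname{vol}(\mathcal C').\tag{3.6}$$

*Step 2: a second width bound.* Take $Y$ as in (2.4), and put $H_0=\frac{m-p-1}mY^{-1}-I$. The derivative of $\log f_\gamma$ at $Y$ in the direction $\Delta$ is $\frac{mp}2\langle H_0,\Delta\rangle$.

Now let $H=Y^{-1}/\tau(Y^{-1})-I$, replaced by $0$ when its norm exceeds a large constant depending on $\gamma$. We have $\tau(H_0)\to0$ in probability, $\|Y^{-1}\|\le C_\gamma$ with probability tending to one, and $E|H_0|^2=O(1)$. Hence $E|H-H_0|\to0$, and Lemma 3 gives
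$$E\max_{\Omega\in\mathcal C'}\langle H_0,\Omega-I\rangle\le x+C_\gamma x^{3/2}.\tag{3.7}$$

*Step 3: from width to volume.* We use a form of the anisotropic Sobolev inequality (compare Gromov's appendix to [14]), and include its proof. Let $U(y)=\operatorname{vol}\{f_\gamma>y\}$, so that $U(y)\le1/y$. For $s>0$, the set on which $\max_{\Omega\in\mathcal C'}f_\gamma(\,\cdot+s(\Omega-I))$ exceeds $y$ is $\{f_\gamma>y\}-s(\mathcal C'-I)$. By the Brunn–Minkowski inequality, its volume is at least
$$U(y)+sd\operatorname{vol}(\mathcal C')^{1/d}U(y)^{1-1/d}\ \ge\ U(y)+sd\operatorname{vol}(\mathcal C')^{1/d}y^{1/d}U(y).$$
Integrate over $y>0$, subtract $1$, divide by $s$, and let $s\downarrow0$. For large $n$, the density $f_\gamma$ extended by zero is continuously differentiable with exponentially decaying gradient, so dominated convergence applies. We obtain
$$\frac{mp}2\,E\max_{\Omega\in\mathcal C'}\langle H_0,\Omega-I\rangle\ge\frac{d^2}{d+1}\operatorname{vol}(\mathcal C')^{1/d}\,E\{f_\gamma(Y)^{1/d}\}.$$
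Combine this with (2.4), (3.6) and (3.7), and sum over the cells $\mathcal C'$. The result is
$$\nu(\mathcal C)^{1/d}\le(1+o(1))\,e^{C\sqrt x}(1+C_\gamma\sqrt x)\,\gamma^{-1/2}e^{J(1)-J(\gamma)}\,x\,\omega_p.$$
Choose first $\gamma$ close to one, and then $x_0$ small. ∎

### 3.4 The construction of tests

Each test below carries a sparse set of candidate whitening matrices, and the residuals select one of them. The message has only to name a set containing a good candidate.

**Lemma 5.** *For every sufficiently small fixed $x>0$,*
$$\limsup_nN_n(1-x-8x^2)^{1/d}\le e^{Cx}\kappa_c/x.$$
*The tests may be chosen to have level at most $\alpha$ at every $\Sigma$.*

*Proof. Step 1: the tests.* An orthogonal transformation of the sample gives independent vectors $Z_0=\sqrt n\,\bar X$ and $Z_1,\dots,Z_{n-1}\sim N(0,\Sigma)$. Reserve $Z_1,\dots,Z_k$, with $k=\lfloor\sqrt n\rfloor$, for calibration by ranks, as in [21]. In this proof, $w=gt$ and $f$ refer to the remaining $n-1-k$ residual vectors. The asymptotic formula in (2.3) is unchanged. Put
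$$\mathcal K=\{Y:0\le Y\le5I,\ \tau(Y)\le1\},\qquad\mathcal B=\{b\in\mathcal G:b^\top b\in(1-x)I+x\mathcal K\}.$$
The matrix $Y$ in (2.4) lies in $\mathcal K$ with probability tending to $1/2$. Letting $\gamma\uparrow1$ gives $\operatorname{vol}(\mathcal K)^{1/d}\ge(1-o(1))\omega_p$. Since $\det(b^\top b)\le1$ on $\mathcal B$,
$$\rho(\mathcal B)^{1/d}\ge(1-o(1))\,x\,\omega_p.\tag{3.8}$$

The singular values and diagonal entries of $b\in\mathcal B$ are $1+O(x)$. So (2.3) gives $|\log f(bt)-\log f(t)|\le Cxd$ for $t\in\mathcal T$. For a suitable $C_1=C_1(c)$, with probability tending to one, all the matrices $bt$ with $b\in\mathcal B$ therefore lie in
$$\mathcal T_x=\{v\in\mathcal G:\|v^{\pm1}\|\le2K_0,\ f(v)\ge(e^{C_1x}s_n)^{-d}\}.$$
As $f$ is a probability density, $\rho(\mathcal T_x)\le(e^{C_1x}s_n)^d$.

A locally finite set $\Pi\subset\mathcal G$ defines a test $\varphi_\Pi$ as follows. If exactly one $a\in\Pi$ has $aw\in\mathcal T_x$, select it; otherwise select $a=I$. Reject $H_0$ when $\|aZ_0\|^2$ is among the $\lfloor\alpha(k+1)\rfloor$ largest of $\|aZ_0\|^2,\dots,\|aZ_k\|^2$. By exchangeability, the level is at most $\alpha$ at every $\Sigma$.

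Suppose that the selected matrix satisfies $ag\in\mathcal B$, and put $B=(ag)^\top(ag)$. Then $B\ge(1-x)I$, and
$$|B|^2=1+2\tau(B-I)+|B-I|^2\le1+16x^2.$$
Given $w$, the variables $(\|aZ_i\|^2-\operatorname{tr}B)/(\sqrt{2p}\,|B|)$, $1\le i\le k$, are independent and asymptotically standard normal. Under (1.2), the variable with $i=0$ is shifted, up to $o_P(1)$, by
$$\frac{\xi^\top B\xi}{\sqrt{2p}\,|B|}\ge\frac{h(1-x)}{\sqrt{1+16x^2}}>h(1-x-8x^2),\qquad\xi=\sqrt n\,g^{-1}\mu.\tag{3.9}$$
Hence $\varphi_\Pi$ has the required efficiency for large $n$ if it selects such an $a$ with probability tending to one.

*Step 2: a random set of candidates.* Let $\Pi$ be a Poisson process with intensity $\lambda\rho$, where $\lambda=p^{-1}(e^{C_1x}s_n)^{-d}$. Put $\beta=\lambda\rho(\mathcal B)$. By (3.8),
$$\liminf\beta^{1/d}\ge e^{-C_1x}x/\kappa_c.$$
As $x$ is small, we may shrink $\mathcal B$ if necessary so that also $\beta\le1$.

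Say that $\Pi$ *serves* $g$ if it contains a point $a\in\mathcal Bg^{-1}$ such that
$$P_t\{t\in\mathcal T,\ a'gt\in\mathcal T_x\text{ for some }a'\in\Pi\setminus\{a\}\}\le2/p.$$
In that case $\varphi_\Pi$ selects $a$ with probability $1-o(1)$ when $\Sigma=gg^\top$.

The process has exactly one point in $\mathcal Bg^{-1}$ with probability $\beta e^{-\beta}$. Given this event, its other points form a Poisson process on the complement. By right invariance, the displayed probability then has mean at most $\lambda\rho(\mathcal T_x)\le1/p$. Markov's inequality shows that $\Pi$ serves any given $g$ with probability at least $\beta/6$.

*Step 3: serving all covariance matrices.* We use the Lovász local lemma, as Füredi and Kang [7] did for Euclidean coverings. Equip the positive definite matrices with the congruence-invariant metric
$$\operatorname{dist}(\Sigma,\Sigma')=\inf\{s\ge0:e^{-s}\Sigma\le\Sigma'\le e^s\Sigma\},$$
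and take a maximal $p^{-2}$-separated net. The ball of radius $s$ about $I$ is an operator-norm ball of radius $\sinh s$, on which the density of $\nu$ lies between $e^{-sd}$ and $e^{sd}$. Comparing volumes, a ball of radius $C$ contains at most $(C'p^2)^d$ net points.

Take $N=\lceil6p^3/\beta\rceil$ independent copies of $\Pi$. For a net point $gg^\top$, the event that no copy serves $g$ has probability at most $e^{-p^3}$. It depends only on the points $a$ with $\|(ag)^{\pm1}\|\le2K_0^2$. These regions are disjoint for net points more than $2\log(4K_0^4)$ apart.

The local lemma [1] says that finitely many events of probability at most $p_0$, each mutually independent of all but at most $L$ of the others, can be avoided simultaneously if $ep_0(L+1)\le1$. For large $n$ it applies with $p_0=e^{-p^3}$ and $L=(C'p^2)^d$. So every finite subset of the net is served by some $N$ sets $\Pi$.

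Replacing $\Sigma$ by a net point within distance $p^{-2}$ changes the law of $w$ by $o(1)$ in total variation, since the Kullback–Leibler divergence is $O(np^{-3})$. It changes the eigenvalues of $B$ in (3.9) by factors $1+o(1)$. Thus every finite set of covariance matrices is covered by $N$ tests of the required level and efficiency. This holds for all $n$ beyond a bound that does not depend on the set.

Finally, the $N$-tuples of tests with level at most $\alpha$ everywhere form a weak-* compact set. The condition that some member satisfy (1.3) at a given $\Sigma$ is weak-* closed. The finite intersection property gives one $N$-tuple that covers every $\Sigma$. ∎

### 3.5 The cost of near optimality

**Theorem 2.** *Let $p/n\to c\in(0,1)$, and let $\kappa_c$ be as in (1.4). For each $\epsilon\in(0,\kappa_c)$ there are $K<\infty$ and $\eta_0<1$ such that, for every fixed $\eta\in(\eta_0,1)$ and all large $n$,*
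$$\Big(\frac{\kappa_c-\epsilon}{1-\eta}\Big)^{p(p+1)/2}\le N_n(\eta,K)\le N_n(\eta)\le\Big(\frac{\kappa_c+\epsilon}{1-\eta}\Big)^{p(p+1)/2}.$$
*The upper bound holds with tests whose level is at most $\alpha$ at every $\Sigma$.*

*Proof.* The upper bound is Lemma 5 with $x+8x^2=1-\eta$.

For the lower bound, fix $\theta>0$. Take $\pi$ and $K$ from Lemma 1 and $x_0$ from Lemma 4, and let $x=1-\eta<x_0$. Given a test, apply Lemma 2 with $D=I$ and $\eta'=1-2x$. By (2.2) and (2.3), with probability tending to one,
$$q(t^\top t)\le1+x\quad\text{and}\quad f(t)\le(e^\theta/s_n)^d.$$
On this event, $q(A)\le1$ and $q(A,t^\top t)>1-2x$ together imply $q(t^\top t-A)\le5x$. Define
$$\mathcal C_j(w)=\{t^\top t:\ t\in\mathcal T,\ wt^{-1}\in\mathcal E,\ q(t^\top t-A_j(w))\le5x\}.$$
Integrate (3.1) over $\mathcal E$ and apply Lemma 1. Using the bound on $f$, and the fact that $t\mapsto t^\top t$ carries $2^p\rho$ to $\nu$, we get
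$$\tfrac12\beta_0\,\pi(\mathcal E)\le e^{\theta d}\,(e^\theta/s_n)^d\,\sup_w\sum_{j=1}^M\nu(\mathcal C_j(w)).\tag{3.10}$$
If $g=wt^{-1}$, then $t^\top t=w^\top(gg^\top)^{-1}w$. So $\mathcal C_j(w)$ is congruent to a set of precision matrices at which the test is $(1-x)$-efficient. It is therefore an $x$-cell, and Lemma 4 applies to it. Since $s_n/\omega_p\to\kappa_c$, we conclude that
$$\pi(\mathcal E)\le(e^{4\theta}x/\kappa_c)^d$$
for every test and all large $n$. Hence $N_n(\eta,K)\ge(e^{-4\theta}\kappa_c/x)^d$. Choose $\theta$ so that $e^{-4\theta}\kappa_c\ge\kappa_c-\epsilon$. ∎

**Remark 1.** The quantity $\kappa_c/(1-\eta)$ is a ratio of two lengths. The data locate $\Sigma$ within a region of invariant volume about $s_n^d$. One test is $(1-x)$-efficient on a part of that region of volume at most about $(x\omega_p)^d$. The one-sided body $(1-x)I+x\mathcal K$ attains this volume. The factor $e^{-1/4}$ in $\omega_p$ also appears in the volume radius of the set of density matrices (Szarek [18]). The constant $\kappa_c$ does not depend on $\alpha$ or $h$.

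## 4. The comparison of tests

### 4.1 Tests with partial knowledge of the covariance matrix

**Corollary 1.** *Let $p/n\to c\in(0,1)$ and $\eta\in(\sqrt{1-c},1)$, and take $K$ from Theorem 1. Suppose that a test is selected by a deterministic message of $o(p^2)$ bits about $\Sigma$. Then for large $n$ there is a $\Sigma\in\mathcal S_K$ at which the selected test is not $\eta$-efficient.*

*Proof.* The message selects among $e^{o(p^2)}<N_n(\eta,K)$ tests. ∎

Suppose, for example, that each real number is recorded with $O(\log p)$ bits. Then the message may contain all of the following at once:

- every population eigenvalue;
- any $o(p/\log p)$ population eigenvectors;
- any partition of the variables into blocks of size $o(p/\log p)$, with the true covariance matrix of each block.

Thus supplying the decomposite test with the population eigenvalues cannot raise its guaranteed limiting efficiency above Hotelling's. Neither can supplying the composite test of [5] with the true blocks. This is consistent with large gains at particular matrices, such as $\Sigma=I$. Theorem 1 says that the matrices at which a given test gains a fixed amount in every direction have prior mass at most $e^{-a_1p^2}$.

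For the ratio $c=1/3$ used in Table 1 of [19], the best guaranteed efficiency with $o(p^2)$ bits is $\sqrt{2/3}\approx0.816$. With $b$ bits per free entry of $\Sigma$ it is $1-(\kappa_{1/3}+o(1))2^{-b}$ as $b\to\infty$, where $\kappa_{1/3}\approx0.788$.

### 4.2 Power averaged over directions

Define $\bar N_n(\eta)$ like $N_n(\eta)$, but require the power bound in (1.3) only on average, with $\Sigma^{-1/2}\delta$ uniform on its sphere.

**Theorem 3.** *Let $p/n\to c\in(0,1)$. There is a constant $C=C(c)$ such that, for each fixed $\eta<1$ sufficiently close to one and all large $n$,*
$$C^{-1}(1-\eta)^{-1/2}\le\bar N_n(\eta)^{1/d}\le C(1-\eta)^{-1/2}.$$

*Proof.* With $D=I$, the proof of Lemma 2 uses only the averaged power. So (3.10) remains valid, with $\theta=1$, $x=1-\eta$ and $\mathcal E$ defined by the averaged criterion. Each $\mathcal C_j(w)$ lies in $\mathcal S_{K_0^2}$ and in a Euclidean ball of radius $C\sqrt{px}$ in $\mathbb R^d$. Hence $\nu(\mathcal C_j(w))\le(C\sqrt{x/p})^d$. This gives $\pi(\mathcal E)\le(C\sqrt x)^d$, and the lower bound follows.

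For the upper bound, use the construction of Lemma 5 with a small parameter $x$. For uniform $\xi$, the shift in (3.9) is $h\tau(B)/|B|+o_P(1)$. We have $\tau(B)\ge1-x$ and $|B|^2\le\tau(B)^2+16x^2$, so $\tau(B)/|B|\ge1-9x^2$ for small $x$. Take $10x^2=1-\eta$. The compactness argument is unchanged. ∎

**Remark 2.** At high precision, the averaged loss of efficiency is of order $4^{-b}$ with $b$ bits per entry, while the worst-direction loss is of order $2^{-b}$. An error in the working covariance matrix affects the averaged power only at second order. Lemma 3 shows that it affects some direction at first order, whatever test is used.

## 5. Conclusion and Future Study

For normal data with $p/n\to c\in(0,1)$, no test can extend to all covariance matrices the optimality that [19] asserts at $\Sigma=I$. Any fixed improvement on Hotelling's efficiency, guaranteed at every $\Sigma$ and in every direction, requires prior information proportional to the number of entries of $\Sigma$. Near full efficiency, (1.4) gives the amount with its exact constant.

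Three questions remain. For intermediate $\eta$ we have found only the order of $\log N_n(\eta)$, and it would be useful to know whether $N_n(\eta)^{1/d}$ converges, and to what. The tests in Lemma 5 come from an existence argument, and we do not know whether polynomial-time tests attain $\kappa_c$. Finally, our proofs use normality and $c<1$, so other models are left for future work.

## References

1. Alon, N. and Spencer, J.H. (2016), The Probabilistic Method. 4th edition. *Wiley, Hoboken*.
2. Bai, Z. and Saranadasa, H. (1996), Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, Vol. 6, 311–329.
3. Chen, L.S., Paul, D., Prentice, R.L. and Wang, P. (2011), A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Am. Stat. Assoc.*, Vol. 106, 1345–1360.
4. Davidson, K.R. and Szarek, S.J. (2001), Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.
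5. Feng, L., Zou, C., Wang, Z. and Zhu, L. (2017), Composite $T^2$ test for high-dimensional data. *Statistica Sinica*, Vol. 27, 1419–1436.
6. Frieze, A. and Kannan, R. (1999), Quick approximation to matrices and applications. *Combinatorica*, Vol. 19, 175–220.
7. Füredi, Z. and Kang, J.-H. (2008), Covering the $n$-space by convex bodies and its chromatic number. *Discrete Math.*, Vol. 308, 4495–4500.
8. Giri, N. and Kiefer, J. (1964), Local and asymptotic minimax properties of multivariate tests. *Ann. Math. Statist.*, Vol. 35, 21–35.
9. Giri, N., Kiefer, J. and Stein, C. (1963), Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.*, Vol. 34, 1524–1535.
10. Kock, A.B. and Preinerstorfer, D. (2021), Superconsistency of tests in high dimensions. arXiv:2106.03700.
11. Le Cam, L. (1953), On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, Vol. 1, 277–330.
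12. Ledoit, O. and Wolf, M. (2018), Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli*, Vol. 24, 3791–3832.
13. Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020), An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.*, Vol. 48, 1815–1847.
14. Milman, V.D. and Schechtman, G. (1986), Asymptotic Theory of Finite Dimensional Normed Spaces. With an appendix by M. Gromov. *Springer, Berlin*.
15. Muirhead, R.J. (1982), Aspects of Multivariate Statistical Theory. *Wiley, New York*.
16. Robinson, B.D. and Latimer, V. (2025), Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
17. Srivastava, M.S. and Du, M. (2008), A test for the mean vector with fewer observations than the dimension. *J. Multivariate Anal.*, Vol. 99, 386–402.
18. Szarek, S.J. (2005), Volume of separable states is super-doubly-exponentially small in the number of qubits. *Phys. Rev. A*, Vol. 72, 032304.
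19. Tsai, C.-H. and Tsai, M.-T. (2024), The decomposite $T^2$-test when the dimension is large. arXiv:2403.01516.
20. Vershynin, R. (2018), High-Dimensional Probability. *Cambridge University Press*.
21. Wang, P. (2026), When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
22. Wyner, A.D. and Ziv, J. (1976), The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, Vol. 22, 1–10.
23. Zamir, R. and Berger, T. (1999), Multiterminal source coding with high resolution. *IEEE Trans. Inform. Theory*, Vol. 45, 106–117.
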